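\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\law}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf A short proof of the proximal mediation formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural direct and indirect effects can sometimes be identified when a confounder is seen only through \textit{proxies}. The basic result is the proximal mediation formula of Dukes, Shpitser and Tchetgen Tchetgen. Its proof derives seven auxiliary conditional independences, establishes Pearl's mediation formula given the unmeasured confounder, and then moves two bridge functions between treatment arms. In this work, we prove the same theorem without these three steps. We write the nested counterfactual outcome as a bridge function plus two residuals, whose conditional means vanish by completeness. Working with residuals also gives short proofs of the two weighted identification formulas and of multiple robustness.
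\end{abstract}

\noindent\textbf{Keywords:} Bridge function, completeness, mediation, proxy variable.

\section{Introduction}

Causal mediation analysis splits the effect of a treatment into a part that operates through a mediator and a part that does not \citep{robins1992,pearl2001}. When every confounder is measured, Pearl's mediation formula identifies both parts. When one is not, proxies for it may still be available. Following \citet{kuroki2014}, \citet{miao2018a} showed that two proxies can identify a total effect, by means of a `bridge' function that solves an integral equation. \citet{tchetgen2020} used nested bridge functions for time-varying treatments, and \citet{cui2024} introduced bridge functions that act as weights.

\citet{dukes2023} brought these methods to natural direct and indirect effects. Their main result, the \textit{proximal mediation formula}, now has counterparts for several other estimands \citep{bai2025,bai2026a,zhang2026}, and \citet{meza2025} study nonparametric estimation of its bridge functions. A second approach to proximal identification replaces completeness conditions by the existence of both outcome and treatment bridge functions \citep{kallus2021,bai2026b}. It does not recover the theorem of Dukes et al., which assumes no treatment bridge function. We are not aware of later work that shortens the proof of that theorem.

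We give a shorter proof under the same assumptions. The original argument translates both the assumptions and the estimand into statements about factual variables. Each such statement belongs to one treatment arm, so further work is needed to pass between arms. We translate in the other direction, and rewrite the two bridge equations as statements about counterfactual residuals. These residuals belong to neither arm, and their sum is the error of the formula to be proved. The way we use completeness is that of \citet{miao2018a}. Bridge functions were related directly to counterfactual means, for total effects, by \citet{miao2018b} and in Result 1 of \citet{tchetgen2020}. Our contribution is the resulting shortcut for the cross-world estimand.

\section{Proximal identification of the mediation functional}

\subsection{Preliminaries}

Let $A$ be a binary treatment, $M$ a mediator with values in $\mathcal S$, and $Y$ an outcome, with potential values $M(a)$ and $Y(a,m)$. There are measured covariates $X$, proxies $Z$ and $W$, and an unmeasured confounder $U$; we write $V=(U,X)$. Apart from $A$, the variables may be discrete or continuous. The estimand is
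\[
\psi=E[Y\{1,M(0)\}].
\]
Its contrasts with $E\{Y(0)\}$ and $E\{Y(1)\}$ are the natural direct and indirect effects.

We work on a standard Borel space, with $Y(a,m)$ jointly measurable in $m$ and the sample point. We write $\law(\cdot\mid\cdot)$ for a regular conditional law, so that $R\indep T\mid C$ means $\law(R\mid T,C)=\law(R\mid C)$ almost surely. An assumption made for each $m$ is understood to hold outside one null set. This is automatic for a discrete mediator. For a continuous one, it justifies a substitution that the original proof also makes (see the Appendix). Means that appear in a statement are taken to converge absolutely.

\subsection{The proximal mediation formula}

Assumptions 1--6 are those of \citet{dukes2023}, numbered as in the arXiv version of that paper. They are imposed almost surely, for $a,a^*\in\{0,1\}$ and each $m\in\mathcal S$. Densities of $M$ are taken with respect to a fixed $\sigma$-finite measure $\nu$ on $\mathcal S$.

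\begin{assumption}[Consistency]\leavevmode
\begin{enumerate}
\item $M=M(a)$ on $\{A=a\}$.
\item $Y=Y(a,m)$ on $\{A=a,M=m\}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Positivity]\leavevmode
\begin{enumerate}
\item $f(m\mid A,V)>0$.
\item $P(A=a\mid V)>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Latent exchangeability]\leavevmode
\begin{enumerate}
\item $Y(a,m)\indep A\mid V$.
\item $Y(a,m)\indep M(a)\mid A=a,V$.
\item $M(a)\indep A\mid V$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Latent cross-world independence]
$Y(a,m)\indep M(a^*)\mid V$.
\end{assumption}

\begin{assumption}[Proxies]\leavevmode
\begin{enumerate}
\item $Y(a,m)\indep Z\mid A,M(a),V$.
\item $M(a)\indep Z\mid A,V$.
\item $W\indep M(a)\mid V$.
\item $W\indep (A,Z)\mid M(a),V$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Completeness of $Z$]\leavevmode
\begin{enumerate}
\item Within almost every stratum $\{A=1,M=m,X=x\}$, a square-integrable $g(U)$ whose mean given $Z$ is zero is itself zero almost surely.
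\item The same holds within almost every stratum $\{A=0,X=x\}$.
\end{enumerate}
\end{assumption}

We can now state the main result. A function written without arguments is evaluated at the observed data, so that $h_1=h_1(W,M,X)$ and $h_0=h_0(W,X)$.

\begin{theorem}[Dukes et al., 2023, Theorem 2.1]\label{main}
Let Assumptions 1--6 hold, and let $h_1$ and $h_0$ be any solutions of
\begin{align}
E(Y-h_1\mid Z,A=1,M,X)&=0,\label{h1}\\
E(h_1-h_0\mid Z,A=0,X)&=0.\label{h0}
\end{align}
Then the same equations hold with $U$ in place of $Z$,
\begin{align}
E(Y-h_1\mid U,A=1,M,X)&=0,\label{h1U}\\
E(h_1-h_0\mid U,A=0,X)&=0,\label{h0U}
\end{align}
and $\psi=E\{h_0(W,X)\}$.
\end{theorem}

As in the original proof, Assumption 6 is applied to the left-hand sides of (\ref{h1U}) and (\ref{h0U}), so these are understood to be square-integrable within strata. Finite variances of $Y$, $h_1$ and $h_0$ suffice. This reading loses no case in which the theorem is true, since its conclusion is that both functions are zero.

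All proofs are in the Appendix. That of Theorem \ref{main} rests on the identity
\begin{equation}\label{tel}
Y\{1,M(0)\}-h_0=\big[Y\{1,M(0)\}-h_1\{W,M(0),X\}\big]+\big[h_1\{W,M(0),X\}-h_0\big].
\end{equation}
The treated arm shows that the first residual has mean zero given $V$, and the untreated arm shows the same for the second.

\subsection{Weighted identification formulas}

The other two formulas of \citet{dukes2023} involve treatment bridge functions $q_0=q_0(Z,X)$ and $q_1=q_1(Z,M,X)$, defined by
\begin{align}
E(q_0\mid W,A=0,X)&=\frac{1}{P(A=0\mid W,X)},\label{q0}\\
E(q_1\mid W,A=1,M,X)&=E(q_0\mid W,A=0,M,X)\,\frac{P(A=0\mid W,M,X)}{P(A=1\mid W,M,X)}.\label{q1}
\end{align}
These equations have residuals too. With
\[
D_0=(1-A)q_0-1,\qquad D_1=Aq_1-(1-A)q_0,
\]
clearing denominators turns them into $E(D_0\mid W,X)=0$ and $E(D_1\mid W,M,X)=0$. \citet{dukes2023} use $D_0$ and $D_1$ for estimation; see also Proposition 2.1 of \citet{bai2026a}. Here we use them for identification. The next condition is Assumption 8 of Dukes et al.

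\begin{assumption}[Completeness of $W$]\leavevmode
\begin{enumerate}
\item Within almost every stratum $\{A=1,M=m,X=x\}$, any $g(U)$ whose mean given $W$ is zero is itself zero almost surely.
\item The same holds within almost every stratum $\{A=0,X=x\}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Dukes et al., 2023, Theorem 2.2]\label{alt}
Let Assumptions 1--5 and 7.2 hold, and let $q_0$ solve (\ref{q0}). Then (\ref{q0}) holds with $U$ in place of $W$.

(Part 1) If also $h_1$ solves (\ref{h1}) and Assumption 6.1 holds, then (\ref{h1U}) holds and $\psi=E\{(1-A)q_0h_1\}$.

(Part 2) If instead $q_1$ solves (\ref{q1}) and Assumption 7.1 holds, then (\ref{q1}) holds with $U$ in place of $W$, and $\psi=E(Aq_1Y)$.
\end{theorem}

\section{Consequences for semiparametric inference}

For arbitrary $h=(h_1,h_0)$ and $q=(q_1,q_0)$, the estimating function of \citet{dukes2023} is
\[
\phi(h,q)=h_0+(1-A)q_0(h_1-h_0)+Aq_1(Y-h_1),
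\]
a weighted observed-data analogue of (\ref{tel}). Its multiple robustness, and the fact that it gives an influence function, both follow by regrouping its terms. Arguments of this kind are familiar for doubly robust functionals \citep{robins2008,rotnitzky2021}. In this section $Y$, $h$ and $q$ are square-integrable under the laws considered.

\begin{theorem}\label{mr}
(Part 1) If $(h_1,h_0)$ meets the conditions of Theorem \ref{main}, or $(h_1,q_0)$ or $(q_1,q_0)$ meets those of Theorem \ref{alt}, then $E\{\phi(h,q)\}=\psi$, whatever the other two functions are.

(Part 2) Let $h^t$ solve (\ref{h1}) and (\ref{h0}) under an observed-data law $P_t$, and put $\psi_t=E_t(h_0^t)$. Let $q$ solve (\ref{q0}) and (\ref{q1}) under $P_0$. If $(dP_t/dP_0-1)/t\to S$ and $\phi(h^t,q)\to\phi(h^0,q)$ in $L_2(P_0)$ as $t\to0$, then
\[
\frac{d\psi_t}{dt}\Big|_{t=0}=E_0[\{\phi(h^0,q)-\psi_0\}S].
\]
\end{theorem}

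\section{Discussion}

The original proof of Theorem \ref{main} begins by deriving seven conditional independences from the graphoid axioms. It then applies completeness twice, and ends with a chain of thirteen equalities. Eight of these establish Pearl's formula given $V$, and five substitute the bridge functions and move them between arms. Our proof keeps the two applications of completeness, one for each of (\ref{h1U}) and (\ref{h0U}). The graphoid calculations are replaced by three lines that use the assumptions as they are stated. The final chain is replaced by taking the mean of (\ref{tel}), so Pearl's formula is neither derived nor cited.

The proof also shows that the assumptions on $Y(1,m)$ are needed only for its conditional mean, and that positivity is needed only to compare null sets. We have not revisited the efficiency bound or the large-sample theory in \citet{dukes2023}.

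\appendix
\section*{Appendix}

\subsection*{Continuous mediators}

The convention on null sets lets us use an assumption about $Y(1,m)$ at the value $m$ taken by the mediator on which we condition. The original proof does the same when it replaces $E\{Y(1,m)\mid V,M(0)=m\}$ by $E\{Y(1,m)\mid V\}$ inside an integral over $m$.

Without some such convention the theorem is false. Let $U,X,Z,W$ be constant, and let $A$, $M(0)$ and $M(1)$ be independent, with $A$ a fair coin and each $M(a)$ uniform on $[0,1]$. Put $Y(a,m)=I\{m=M(0)\}$, $M=M(A)$ and $Y=Y(A,M)$. For each fixed $m$ we have $Y(a,m)=0$ almost surely, so the assumptions hold one $m$ at a time. Equations (\ref{h1}) and (\ref{h0}) are solved by $h_1=h_0=0$, yet $\psi=1$. \citet{gill2001} discuss related difficulties for continuous treatments.

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
Define the mean residuals
\[
r_1(V,m)=E\{Y(1,m)-h_1(W,m,X)\mid V\},\qquad
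r_0(V)=E[h_1\{W,M(0),X\}-h_0\mid V].
\]
In each line below, the listed assumptions delete the conditioning variables from right to left:
\begin{align}
\law\{Y(1,m)\mid V,A=1,M(1),Z\}&=\law\{Y(1,m)\mid V\} &&\text{(5.1, 3.2, 3.1)},\label{LY}\\
\law\{W\mid V,M(a),A,Z\}&=\law(W\mid V) &&\text{(5.4, 5.3)},\label{LW}\\
\law\{M(0)\mid V,A,Z\}&=\law\{M(0)\mid V\} &&\text{(5.2, 3.3)}.\label{LM}
\end{align}
By consistency, it follows that
\begin{equation}\label{key}
E(Y-h_1\mid V,Z,A=1,M)=r_1(V,M),\qquad E(h_1-h_0\mid V,Z,A=0)=r_0(V).
\end{equation}
For the first equality, apply (\ref{LY}) to $Y$ and (\ref{LW}) to $h_1$ separately. For the second, integrate over $W$ by (\ref{LW}) and then over $M(0)$ by (\ref{LM}).

Averaging (\ref{key}) over $U$ turns (\ref{h1}) and (\ref{h0}) into
\[
E\{r_1(V,M)\mid Z,A=1,M,X\}=0,\qquad E\{r_0(V)\mid Z,A=0,X\}=0.
\]
By completeness, $r_1(V,M)=0$ almost surely on $\{A=1\}$, and $r_0(V)=0$ almost surely on $\{A=0\}$. Averaging (\ref{key}) over $Z$ now gives (\ref{h1U}) and (\ref{h0U}).

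By positivity, $r_0(V)=0$ almost surely and $r_1=0$ almost everywhere for $\law(V)\times\nu$. The pair $\{V,M(0)\}$ has a density with respect to this measure, namely $f(m\mid A=0,v)$ by Assumptions 3.3 and 1.1. Hence $r_1\{V,M(0)\}=0$ almost surely, and Assumptions 4 and 5.3, one for each term, give
\begin{equation}\label{cross}
E[Y\{1,M(0)\}-h_1\{W,M(0),X\}\mid V,M(0)]=r_1\{V,M(0)\}=0.
\end{equation}
Both brackets in (\ref{tel}) thus have mean zero given $V$, and so $\psi=E(h_0)$.
\end{proof}

\subsection*{Proof of Theorem \ref{alt}}

\begin{proof}
Put $C_0=X$ and $C_1=(M,X)$. We first show that $E(D_a\mid W,C_a)=0$ implies $E(D_a\mid U,C_a)=0$, using Assumption 7.2 if $a=0$ and 7.1 if $a=1$. Let $g=E(D_a\mid U,C_a)$ and $\pi=P(A=a\mid U,C_a)$; then $\pi>0$ by positivity and Bayes' rule. By (\ref{LW}) and consistency, $W\indep(A,Z,M)\mid V$, so neither $g$ nor $\pi$ changes when $W$ is added to the conditioning. Therefore
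\[
E\{I(A=a)\,g/\pi\mid W,C_a\}=E(g\mid W,C_a)=E(D_a\mid W,C_a)=0.
\]
Completeness gives $g/\pi=0$ on $\{A=a\}$, whence $E|g|=E\{I(A=a)|g|/\pi\}=0$. This proves the versions of (\ref{q0}) and (\ref{q1}) with $U$ in place of $W$.

In particular, $E\{(1-A)q_0\mid V\}=1$. By (\ref{LW}) and (\ref{LM}), $(A,Z)$ is independent of $\{W,M(0)\}$ given $V$. Since $M=M(0)$ on $\{A=0\}$, for any function $k$ we have
\begin{equation}\label{weight}
E\{(1-A)q_0\,k(V,W,M)\mid V\}=E[k\{V,W,M(0)\}\mid V].
\end{equation}
The same factorisation with absolute values shows that if either side converges absolutely, so does the other.

For Part 1, note that the derivation of (\ref{h1U}) and (\ref{cross}) used neither $h_0$ nor Assumption 6.2. Take $k=h_1$ in (\ref{weight}), apply (\ref{cross}), and average over $V$.

For Part 2, let $\mu(V,m)=E\{Y(1,m)\mid V\}$. Then
\begin{align*}
E(Aq_1Y\mid V)&=E\{Aq_1\,\mu(V,M)\mid V\} &&\text{(by (\ref{LY}) and consistency)}\\
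&=E\{(1-A)q_0\,\mu(V,M)\mid V\} &&\text{(as $E(D_1\mid V,M)=0$)}\\
&=E[\mu\{V,M(0)\}\mid V] &&\text{(by (\ref{weight}))}\\
&=E[Y\{1,M(0)\}\mid V] &&\text{(Assumption 4)},
\end{align*}
and we average over $V$.
\end{proof}

\subsection*{Proof of Theorem \ref{mr}}

\begin{proof}
Group the terms of $\phi$ in three ways:
\begin{align*}
\phi(h,q)&=h_0+(1-A)q_0(h_1-h_0)+Aq_1(Y-h_1)\\
&=(1-A)q_0h_1-D_0h_0+Aq_1(Y-h_1)\\
&=Aq_1Y-D_0h_0-D_1h_1.
\end{align*}
The three lines correspond to the three cases in Part 1. In each, the first term has mean $\psi$ by Theorem \ref{main} or \ref{alt}, and the other two have mean zero by the two bridge equations assumed.

For Part 2, the first line gives $E_t\{\phi(h^t,q)\}=\psi_t$. The third shows that $E_0\{\phi(h,q)\}$ does not depend on $h$, so $E_0\{\phi(h^t,q)\}=\psi_0$. Subtracting,
\[
\frac{\psi_t-\psi_0}{t}=E_0\left\{\phi(h^t,q)\,\frac{dP_t/dP_0-1}{t}\right\}\longrightarrow E_0\{\phi(h^0,q)S\}.
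\]
Finally $E_0(S)=0$, because $S$ is an $L_2(P_0)$ limit of variables with mean zero.
\end{proof}

\end{document}
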